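\documentclass[10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[left=1.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}

\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\it}{\Alph{subsection}.}{5pt}{}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Eb}{\boldsymbol{E}}
\newcommand{\Fb}{\boldsymbol{F}}
\newcommand{\Gb}{\boldsymbol{G}}
\newcommand{\Hb}{\boldsymbol{H}}
\newcommand{\Ib}{\boldsymbol{I}}
\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\Nb}{\boldsymbol{N}}
\newcommand{\db}{\boldsymbol{d}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\gb}{\boldsymbol{g}}
\newcommand{\vb}{\boldsymbol{v}}
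\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\zerob}{\boldsymbol{0}}
\newcommand{\astd}{\alpha_{\mathrm{std}}}
\newcommand{\interior}{\mathrm{int}}

\title{\vspace{-2mm}\bf A short proof of finite termination for dual projected gradient solvers in multi-parametric optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{\textit{Abstract}.} {\bf Dual projected gradient schemes are among the simplest solvers for the multi-parametric quadratic programs (mpQPs) of model predictive control (MPC). Teichrib, K\"onig, and Schulze Darup recently showed that they can also be exact. For every parameter in the interior of a critical region, sufficiently many standard steps followed by a few steps with tailored sizes return the optimizer. In this paper, we give a short and self-contained proof of their theorem.

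The proof rests on one formula for the error. With the standard step size, the formula shows that the squared error drops by a fixed amount whenever the multiplier of an inactive constraint is nonzero. This can happen only finitely often, and what remains is a linear iteration. No convergence theorem for gradient methods is needed, and uniqueness of the multiplier is a by-product. The same estimates also yield an explicit number of standard steps that suffices.}

\section{Introduction}

Linear-quadratic MPC calls for solving an mpQP at every sampling instant. Its optimizer is piecewise affine on a collection of polyhedral critical regions \cite{Bemporad2002}. Since these regions can be too numerous to store, iterative solvers remain important, and there is growing interest in learning their step sizes from data \cite{Sambharya2024,Teichrib2026}. Teichrib, K\"onig, and Schulze Darup support this approach with a finite termination theorem for dual projected gradient descent \cite[Thm.~10]{Teichrib2026}. It involves step sizes that depend only on the critical region, which motivates their neural network architecture.

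The proof in \cite{Teichrib2026}, which is the only one we are aware of, first establishes exactness under two assumptions on the iterates. It then translates these assumptions into four families of inequalities and verifies them near the optimizer. This takes six lemmas and an intermediate theorem. In addition, convergence of the standard scheme and uniqueness of the dual optimizer are quoted from the literature.

Both phenomena behind the theorem have a long history. Without constraints, gradient steps multiply the error of a quadratic problem by a matrix polynomial \cite{Young1953}, which vanishes if the step sizes are the reciprocal eigenvalues of the Hessian \cite{Lai1981}. Finite identification of active constraints by projected gradient steps goes back to Bertsekas \cite{Bertsekas1976}, and the local behavior after identification is studied in \cite{Liang2017}. Nutini, Schmidt, and Hare \cite{Nutini2019} give a short proof of identification, but it requires strong convexity, which the dual of an mpQP typically lacks. Closest to our argument are the analyses of soft-thresholding by Hale, Yin, and Zhang \cite{Hale2008} and by Garrigos, Rosasco, and Villa \cite[Thm.~3.9]{Garrigos2020}. They count the iterations with a wrong support by charging each of them a fixed decrease of the squared error.

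In this paper, we adapt this counting idea to reverse the order of the argument in \cite{Teichrib2026}. Instead of deducing identification from convergence, we obtain identification first (as is done in \cite{Garrigos2020}), after which convergence takes one line. The final cancellation is the classical one, also used in \cite[Lem.~4]{Teichrib2026}. The result is a proof that consists of one error formula, one lemma, and a local linearity argument. Apart from the Karush-Kuhn-Tucker (KKT) conditions, it uses only the spectral theorem for symmetric matrices.

We proceed as follows. After fixing notation, we describe the setting in Section~\ref{sec:prelim}. Section~\ref{sec:proof} contains the complete proof. Section~\ref{sec:scope} adds an explicit iteration bound and an example on the meaning of the hypothesis.

\subsection{Notation}

Superscripts count iterations, and subscripts select entries. Thus, $\Gb_\Sc$ consists of the rows of $\Gb$ indexed by $\Sc$, and $\Mb_{\Sc,\Sc}$ is the corresponding principal submatrix of $\Mb$. Inequalities and maxima of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm. As in \cite{Teichrib2026}, $\interior(\cdot)$ denotes the set of points of a polyhedron at which all of its defining inequalities are strict.

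\section{Preliminaries and background}\label{sec:prelim}

\subsection{The mpQP and its dual solver}

For a parameter $\xb\in\R^n$, consider the problem
\begin{equation}\label{eq:primal}
\min_{\zb}\ \tfrac12\zb^\top\Hb\zb+\xb^\top\Fb^\top\zb\quad\text{s.t.}\quad\Gb\zb\le\Eb\xb+\db
\end{equation}
with a symmetric positive definite $\Hb\in\R^{l\times l}$ and with $\Gb\in\R^{q\times l}$. In terms of the positive semi-definite matrix $\Mb:=\Gb\Hb^{-1}\Gb^\top$ and of $\Nb:=\Gb\Hb^{-1}\Fb+\Eb$, its dual reads
\begin{equation}\label{eq:dual}
\min_{\mub\ge\zerob}\ \tfrac12\mub^\top\Mb\mub+\mub^\top(\Nb\xb+\db).
\end{equation}
Any optimizer $\mub^\ast(\xb)$ of \eqref{eq:dual} provides the primal optimizer $\zb^\ast(\xb)=-\Hb^{-1}(\Fb\xb+\Gb^\top\mub^\ast(\xb))$. The solver under study is
\begin{equation}\label{eq:iteration}
\mub^{i+1}:=\max\big\{\mub^i-\alpha_i(\Mb\mub^i+\Nb\xb+\db),\,\zerob\big\}
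\end{equation}
with step sizes $\alpha_i>0$. The standard step size is $\astd:=1/\lambda_{\max}(\Mb)$. While $\mub^0=\zerob$ in \cite{Teichrib2026}, we allow any $\mub^0\in\R^q$.

\subsection{KKT conditions and critical regions}

By the KKT conditions, $\mub$ solves \eqref{eq:dual} if and only if $\mub$ and the gradient $\Mb\mub+\Nb\xb+\db$ are nonnegative and have disjoint supports. In particular, every optimizer is a fixed point of \eqref{eq:iteration}.

Throughout, we fix a set
\begin{equation}\label{eq:S}
\Sc\subseteq\{1,\dots,q\}\quad\text{with}\quad 1\le s:=|\Sc|=\mathrm{rank}(\Gb_\Sc)
\end{equation}
and denote its complement by $\Sc^c$. The matrix $\Mb_{\Sc,\Sc}=\Gb_\Sc\Hb^{-1}\Gb_\Sc^\top$ is a positive definite principal submatrix of $\Mb$. Hence, it has orthonormal eigenvectors $\vb_1,\dots,\vb_s$ with eigenvalues
$$
1/\astd\ge\lambda_1\ge\dots\ge\lambda_s>0 .
$$
We define the candidate $\hat\mub$ and its gradient $\gb$, both affine in $\xb$, by
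\begin{gather*}
\hat\mub_\Sc:=-(\Mb_{\Sc,\Sc})^{-1}(\Nb_\Sc\xb+\db_\Sc),\qquad\hat\mub_{\Sc^c}:=\zerob,\\
\gb:=\Mb\hat\mub+\Nb\xb+\db,
\end{gather*}
so that $\gb_\Sc=\zerob$. The critical region of $\Sc$ is
$$
\Rc_\Sc:=\{\xb\in\R^n\,|\,\hat\mub_\Sc\ge\zerob,\ \gb_{\Sc^c}\ge\zerob\}.
$$
For $\xb\in\interior(\Rc_\Sc)$, we therefore have
\begin{equation}\label{eq:strict}
\hat\mub_\Sc>\zerob,\quad\gb_\Sc=\zerob,\quad\hat\mub_{\Sc^c}=\zerob,\quad\gb_{\Sc^c}>\zerob.
\end{equation}

\section{Exact solutions in finitely many steps}\label{sec:proof}

Fix $\xb\in\interior(\Rc_\Sc)$ and set
$$
\eb^i:=\mub^i-\hat\mub\qquad\text{and}\qquad\yb^i:=(\Ib-\alpha_i\Mb)\,\eb^i.
$$
Subtracting $\hat\mub$ from \eqref{eq:iteration} gives $\eb^{i+1}=\max\{\yb^i-\alpha_i\gb,-\hat\mub\}$. By \eqref{eq:strict}, this is the error formula
\begin{equation}\label{eq:error}
\eb^{i+1}_j=\begin{cases}
\max\{\yb^i_j,\,-\hat\mub_j\}&\text{if } j\in\Sc,\\
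\max\{\yb^i_j-\alpha_i\gb_j,\,0\}&\text{if } j\in\Sc^c.
\end{cases}
\end{equation}
We first show that standard steps drive the error into the subspace $\Vc:=\{\eb\in\R^q\,|\,\eb_{\Sc^c}=\zerob\}$ and then to zero.

\begin{lem}\label{lem:standard}
Let $\xb\in\interior(\Rc_\Sc)$ and $\alpha_i=\astd$ for all $i$. Then, for every $\mub^0$, we have $\eb^i\in\Vc$ for all sufficiently large $i$, and $\eb^i\to\zerob$.
\end{lem}

\begin{proof}
In both cases of \eqref{eq:error}, $\eb_j^{i+1}$ lies between $0$ and $\yb_j^i$. Since the symmetric matrix $\Ib-\astd\Mb$ has its eigenvalues in $[0,1]$, we get $\|\eb^{i+1}\|\le\|\yb^i\|\le\|\eb^i\|$. If $\eb_j^{i+1}\ne0$ for some $j\in\Sc^c$, then $\yb^i_j=\eb^{i+1}_j+\astd\gb_j$ is a sum of two positive numbers, and the estimate improves to
\begin{equation}\label{eq:drop}
\|\eb^{i+1}\|^2\le\|\eb^i\|^2-(\astd\gb_j)^2.
\end{equation}
For each $j\in\Sc^c$, this can happen only finitely often, which proves the first claim. Whenever $\eb^i,\eb^{i+1}\in\Vc$, we have $\yb^i_\Sc=(\Ib-\astd\Mb_{\Sc,\Sc})\eb^i_\Sc$ and thus
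\begin{equation}\label{eq:contract}
\|\eb^{i+1}\|\le\|\yb^i_\Sc\|\le(1-\astd\lambda_s)\|\eb^i\|,
\end{equation}
which proves the second.
\end{proof}

We can now prove \cite[Thm.~10]{Teichrib2026}, which asserts the existence of one suitable $i^\ast>0$ for $\mub^0=\zerob$ and a full-dimensional $\Rc_\Sc$.

\begin{thm}\label{thm:main}
Let $\Sc$ satisfy \eqref{eq:S} and let $\xb\in\interior(\Rc_\Sc)$. Then, \eqref{eq:dual} has the unique optimizer $\mub^\ast(\xb)=\hat\mub$. Moreover, for every $\mub^0$ and every sufficiently large $i^\ast$, performing $i^\ast$ iterations \eqref{eq:iteration} with the step size $\astd$ and then $s$ iterations with the step sizes $1/\lambda_1,\dots,1/\lambda_s$ gives $\mub^{i^\ast+s}=\mub^\ast(\xb)$.
\end{thm}

\begin{proof}
By \eqref{eq:strict}, $\hat\mub$ is an optimizer. Any optimizer is a fixed point of \eqref{eq:iteration}, so Lemma~\ref{lem:standard}, started at that point, shows that it equals $\hat\mub$.

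Now consider a step of any fixed size $\alpha_i>0$. If $\eb^i\in\Vc$ is small enough, then \eqref{eq:strict} ensures $\yb_\Sc^i\ge-\hat\mub_\Sc$ and $\yb_{\Sc^c}^i\le\alpha_i\gb_{\Sc^c}$, so that \eqref{eq:error} becomes
\begin{equation}\label{eq:linear}
\eb^{i+1}_\Sc=(\Ib-\alpha_i\Mb_{\Sc,\Sc})\,\eb^i_\Sc,\qquad\eb^{i+1}_{\Sc^c}=\zerob.
\end{equation}
This linear map takes small vectors in $\Vc$ to small vectors in $\Vc$. As the last $s$ step sizes do not depend on $i^\ast$, there is thus a $\delta>0$, independent of $i^\ast$, such that \eqref{eq:linear} holds in each of these $s$ steps whenever $\eb^{i^\ast}\in\Vc$ and $\|\eb^{i^\ast}\|\le\delta$. By Lemma~\ref{lem:standard}, this is the case for all large $i^\ast$. Then, $\eb^{i^\ast+s}\in\Vc$ and
$$
\eb_\Sc^{i^\ast+s}=\prod_{k=1}^{s}\big(\Ib-\lambda_k^{-1}\Mb_{\Sc,\Sc}\big)\,\eb_\Sc^{i^\ast}=\zerob,
$$
because the factors commute and the $k$-th factor annihilates $\vb_k$.
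\end{proof}

\section{Scope of the result}\label{sec:scope}

The proof is complete, and the following two observations are not needed for it.

\subsection{An explicit number of standard steps}

A solver with a fixed number of iterations needs one $i^\ast$ for many parameters. Keeping track of the constants above provides it. For $\xb\in\interior(\Rc_\Sc)$, let
$$
r:=\min_{1\le j\le q}\,(\hat\mub_j+\astd\gb_j),\quad\rho:=\frac{\|\hat\mub\|}{r},\quad\kappa:=\frac{1}{\astd\lambda_s},
$$
and note that $r>0$ and $\rho\ge1$ by \eqref{eq:strict}.

\begin{cor}\label{cor:bound}
For $\mub^0=\zerob$, the conclusion of Theorem~\ref{thm:main} holds for every integer $i^\ast\ge1+2\rho^2+\kappa\ln\rho$. In particular, a single $i^\ast$ serves all $\xb$ in a compact subset of $\interior(\Rc_\Sc)$.
\end{cor}

\begin{proof}
We have $\eb^0=-\hat\mub\in\Vc$. By \eqref{eq:drop}, at most $\rho^2$ standard steps end outside $\Vc$, so at most $2\rho^2$ of them start or end outside $\Vc$. All others contract the error by the factor $1-1/\kappa\le\exp(-1/\kappa)$ according to \eqref{eq:contract}. Hence, $\|\yb^{i^\ast-1}\|\le\|\eb^{i^\ast-1}\|\le r$, and \eqref{eq:error} gives $\eb^{i^\ast}\in\Vc$ and $\|\eb^{i^\ast}\|\le r$.

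It remains to see that $\delta=r$ is admissible. Let $\alpha_i=1/\lambda_k$, and suppose that $\eb^i\in\Vc$, $\|\eb^i\|\le r$, and $\eb^i_\Sc\in\mathrm{span}\{\vb_k,\dots,\vb_s\}$, which is true for $k=1$. Since $0\le1-\lambda_m/\lambda_k\le1$ for $m\ge k$, we get $\|\yb^i_\Sc\|\le r$ and thus $\yb^i_\Sc\ge-\hat\mub_\Sc$. For $j\in\Sc^c$, we have
$$
\yb^i_j=-\alpha_i(\Mb\eb^i)_j\le\alpha_i r/\astd\le\alpha_i\gb_j.
$$
So \eqref{eq:linear} applies, and $\eb^{i+1}$ has the three supposed properties with $k+1$ in place of $k$. Induction on $k$ proves the bound. The last claim holds because $\rho$ is continuous in $\xb$.
\end{proof}

\subsection{Case study: The role of strict inequalities}

The set $\interior(\Rc_\Sc)$ equals the topological interior of $\Rc_\Sc$ unless an entry of $\hat\mub_\Sc$ or $\gb_{\Sc^c}$ vanishes identically in $\xb$. In that exceptional case, the definition by strict inequalities from \cite{Teichrib2026} cannot be replaced by the topological one. To see this, consider
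$$
\min_{z\in\R}\ \tfrac12z^2-xz\quad\text{s.t.}\quad z\le0,\ \ z\le0,\ \ -z\le1
$$
with $\Sc=\{1\}$. Here, $\astd=1/3$, $\lambda_1=1$, $\hat\mub=(x,0,0)^\top$, $\gb=(0,0,1)^\top$, and $\Rc_\Sc=[0,\infty)$. Let $x>0$, so that $z^\ast(x)=0$. A point $\mub=(m,m,0)^\top$ has the primal value $z=x-2m$ and the gradient $(-z,-z,z+1)^\top$. If $m\ge0$ and $z>0$, a step of size $\alpha$ therefore preserves this form and replaces $z$ by $(1-2\alpha)z$. Starting from $\mub^0=\zerob$, the $i^\ast$ standard steps and the step of size $1/\lambda_1$ lead to $z=-x/3^{i^\ast}\ne0$. Hence, no choice of $i^\ast$ produces an optimizer.

\section{Conclusion and summary}

We gave a self-contained proof of the finite termination theorem of Teichrib, K\"onig, and Schulze Darup. Both of its steps are read off the error formula \eqref{eq:error}. Standard steps leave the subspace $\Vc$ only finitely often and contract within it. Near the origin of $\Vc$, steps of any size are linear, and the reciprocal eigenvalues cancel the remaining error. The argument covers every starting point and every sufficiently large number of standard steps, and it leads to an explicit bound on that number.

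\end{document}
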